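\documentclass[11pt]{amsart}
\usepackage[top=1.3in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bz{\bm\zeta}
\def\bn{\mathbf n}
\def\bl{\bm\lambda}
\def\bmu{\bm\mu}
\def\bd{\mathbf d}
\def\bw{\mathbf w}
\def\zz{\mathbf z}
\def\Tb{\mathbf T}
\def\ED{\mathbf E_{\mathbf D}}
\def\PD{\mathbf P_{\mathbf D}}
\def\Lh{\widehat{\bm\Lambda}_\Gamma}
\def\Lt{\widetilde{\bm\Lambda}_\Gamma}
\def\cB{\mathcal B}
\def\cS{\mathcal S}
\def\cM{\mathcal M}
\def\cR{\mathcal R}
\def\cE{\mathcal E}
\def\cL{\mathcal L}
\def\dT{\partial\mathcal T_h}
\def\Pe{\mathrm{Pe}}
\def\eps{\varepsilon}
\def\fm{\mathfrak m}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

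\title[A square root law for the BDDC coarse space]{A square root law for the
BDDC coarse space in two-dimensional advection-dominated optimal control with
lowest-order or resolved HDG discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{49M41, 65F10, 65N30, 65N55}
\keywords{advection-dominated optimal control problems, hybridizable
discontinuous Galerkin methods, BDDC algorithms, coarse spaces}

\begin{abstract}
We determine how many primal constraints a balancing domain decomposition by
constraints (BDDC) algorithm needs for a two-dimensional optimal control problem
with small viscosity $\eps$, discretized by a hybridizable discontinuous
Galerkin (HDG) method. Let $H$ and $h$ be the subdomain and mesh sizes, let
$\Pe=H/(\eps+h)\ge1$, and suppose that the polynomial degree is zero or that
$h\lesssim\eps$. With $O(\Pe^{1/2})$ explicit constraints per subdomain edge,
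the number of GMRES iterations is bounded by a power of $1+\log(1+\eps/h)$,
uniformly in $\Pe$, the regularization parameter $\beta$ and the number of
subdomains. Logarithmically many further constraints make the bound a constant.
This holds for every divergence-free Lipschitz velocity and every shape-regular
conforming partition into convex polygons. The order $\Pe^{1/2}$ is necessary,
already for a constant velocity and square subdomains, when
$H\ll\min\{1,\beta^{1/2}\}$. For $\eps\lesssim h$ and any degree, no constraints
are needed if $\beta^{1/2}\lesssim H$ and the interface is uniformly transversal
to the flow.
\end{abstract}

\maketitle

\section{Introduction}

Optimal control problems governed by advection--diffusion equations are often
discretized by discontinuous Galerkin methods when the viscosity is small
\cite{LH}. HDG methods for distributed control are analyzed in
\cite{CHSSZZ,LZ1}. The optimality system couples a state that is carried
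downstream with an adjoint state that is carried upstream. One would like to
solve it at a rate that is insensitive to the mesh size $h$, the viscosity
$\eps$, the regularization parameter $\beta$ and the number of subdomains.

Multigrid methods for such systems are studied in \cite{SSZ} without advection
and in \cite{LS} with dominant advection. The Robin--Robin substructuring method
of \cite{ALNV} was carried over to advection-dominated control problems in
\cite{BHRB}. For a single nonsymmetric equation, coarse spaces computed from
local eigenvalue problems have been proposed for overlapping Schwarz methods
\cite{BDGMS,NP,Spi} and for BDDC \cite{PSWZ}.

BDDC goes back to \cite{Doh}. Tu and Li \cite{TL} adapted it to
advection--diffusion problems by means of Robin subdomain problems and flux
weighted constraints, and Tu and Zhang \cite{TZ} treated HDG discretizations.
Their estimates use the field of values bound of \cite{EES}. They require the
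subdomain size $H$ to be small, and they degenerate as $\eps\to0$. Liu and Zhang
\cite{LZ1,LZ2} introduced a BDDC algorithm for the control problem, with three
constraints per edge for each variable, and proved its convergence for $\eps=1$
and sufficiently small $H$. They name the advection-dominated case as a possible
extension. A smallness condition on $H$ also appears in the recent analysis
\cite{RD} of problems with complex coefficients, and for the constrained control
problems of \cite{AKR} the convergence theory is left open. As far as we know,
the literature contains no BDDC coarse space of a priori bounded size with a
convergence rate that is uniform in both the viscosity and the number of
subdomains.

Here we construct such a coarse space in two dimensions and show that its size
has the optimal order. Normalize the velocity by $|\bz|\le1$ and let
$\Pe=H/(\eps+h)\ge1$. Suppose that the polynomial degree is $k=0$, or that
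$k\ge1$ and $h\lesssim\eps$. We keep the subdomain problems, the weights and the
norm of \cite{LZ2}. The only change is that averages and flux weighted averages
are constrained on $O(\Pe^{1/2})$ quadratically graded pieces of each edge. The
number of GMRES iterations is then bounded by a power of $1+\log(1+\eps/h)$ for
all $\beta$, and by a constant after logarithmically many further constraints
are added (Theorem~\ref{thm:main}). The subdomains are shape-regular convex
polygons forming a conforming partition, and $\bz$ is any divergence-free
Lipschitz field. Closed streamlines, stagnation points and edges tangent to the
flow are allowed. Neither small $H$ nor elliptic regularity is used, and the
advection--diffusion problem itself is included as the case $\beta=\infty$.

Conversely, for a constant flow on square subdomains, any choice of $M_0$
constraints per edge requires at least
$c\min\{H^{-1},\beta^{1/2}H^{-1},(\Pe/M_0^2)^{1/3}\}$ iterations for some data
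(Theorem~\ref{thm:lower}). So no fixed number of constraints gives an extension
of \cite{LZ2} that is uniform in all parameters. A small control cost can,
however, replace the coarse space. If $\beta^{1/2}\lesssim H$, $\eps\lesssim h$
and the interface is uniformly transversal to the flow, the iteration count is
bounded for every degree and every choice of constraints
(Theorem~\ref{thm:trans}).

The grading is suggested by a simple scaling. An oscillation of wavelength $\eta$
across the flow is damped after a distance of order $\eta^2/\eps$. At distance
$r$ from a subdomain vertex it should be damped before it reaches another edge.
This asks for $\eta\approx(\eps r)^{1/2}$, hence for
$\int_0^H(\eps r)^{-1/2}dr=2(H/\eps)^{1/2}$ pieces.

The proof has three steps. First, we bound the oscillation of a subdomain
solution on these pieces by its energy, uniformly in the angle between the flow
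and the edge. As in \cite{AAMN}, the underlying Poincar\'e inequality comes from
a negative norm estimate. Second, we extend boundary data by a layer with zero
mean in the normal direction, for which the advective term is controlled by the
energy alone. This plays the role of the extension argument behind the coercivity
of the heat single layer operator \cite{Cos}. Third, we replace the field of
values bound by a resolvent bound on the negative real axis. As in the symmetric
theory \cite{MDT}, only estimates for the jump operator enter. The residual
polynomial is obtained from Runge's pole shifting and the Newton--Schulz
iteration.

Section~\ref{sec:hdg} describes the discretization and Section~\ref{sec:bddc} the
algorithm. Section~\ref{sec:norms} introduces the extensions and norms. The
theorems and the convergence analysis are in Section~\ref{sec:conv}, with the
longer proofs of lemmas postponed to Section~\ref{sec:proofs}.
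Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} lists
what remains open.

\section{Problem setting and HDG discretizations}\label{sec:hdg}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, let $\eps>0$, and
let $\bz$ be a Lipschitz field with $\nabla\cdot\bz=0$ and $|\bz|\le1$. We
minimize $\frac12\|y-y_d\|_\Omega^2+\frac\beta2\|u\|_\Omega^2$ subject to
$-\eps\Delta y+\bz\cdot\nabla y=u$ and $y\in H^1_0(\Omega)$. Here $\|\cdot\|_U$
is the $L^2$ norm on a set $U$. With $\sigma=\beta^{-1/2}$ and $u=\sigma p$, the
optimality system is the case $f=0$, $g=\sigma y_d$ of
\begin{equation}\label{eq:system}
-\eps\Delta y+\bz\cdot\nabla y-\sigma p=f,\qquad
-\eps\Delta p-\bz\cdot\nabla p+\sigma y=g,\qquad y,p\in H^1_0(\Omega).
\end{equation}
We allow $\beta=\infty$, in which case the two equations decouple.

Let $\mathcal T_h$ be a shape-regular quasi-uniform triangulation with mesh size
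$h$, and let $k\ge0$. If $D$ is a union of triangles, $X(D)$ denotes the space of
pairs $w=(y,\lambda)$ such that $y\in P^k$ on each triangle, $\lambda\in P^k$ on
each element edge, and $\lambda=0$ on $\partial\Omega$. We write $(\cdot,\cdot)$
and $\la\cdot,\cdot\ra_{\dT}$ for the $L^2$ products summed over the triangles of
$D$ and over their boundaries. Define $Gw\in(P^k(K))^2$ on each triangle $K$ by
\begin{equation}\label{eq:G}
(Gw,\mathbf r)_K=-(y,\nabla\cdot\mathbf r)_K
+\la\lambda,\mathbf r\cdot\bn\ra_{\partial K}
=(\nabla y,\mathbf r)_K-\la y-\lambda,\mathbf r\cdot\bn\ra_{\partial K}
\end{equation}
for all $\mathbf r\in(P^k(K))^2$. After the flux $-\eps Gw$ is eliminated, the
HDG form of \cite{TZ,LZ2} with stabilizer $\tau_1$ reads
\begin{align*}
a_D(w,w')&=\eps(Gw,Gw')+\la\tau_1(y-\lambda),y'-\lambda'\ra_{\dT}+c_D(w,y')
-\tfrac12\la\bz\cdot\bn\,\lambda,\lambda'\ra_{\partial D},\\
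c_D(w,y')&=(\bz\cdot\nabla y,y')-\la\bz\cdot\bn\,(y-\lambda),y'\ra_{\dT}.
\end{align*}
The last term of $a_D$ accounts for the Robin condition and vanishes for
$D=\Omega$. Integration by parts shows that $a_D(w',w)$ is given by the same
expression with $\bz$ replaced by $-\bz$ and $\tau_1$ by
$\tau_2=\tau_1-\bz\cdot\bn$. It also gives
\[
|w|_D^2:=a_D(w,w)+\sigma\|y\|_D^2=\eps\|Gw\|_D^2
+\big\|(\tau_1-\tfrac12\bz\cdot\bn)^{1/2}(y-\lambda)\big\|_{\dT}^2
+\sigma\|y\|_D^2 .
\]
For $\bw=(w_1,w_2)\in X(D)^2$ with $w_l=(y_l,\lambda_l)$, put
$|\bw|_D^2=|w_1|_D^2+|w_2|_D^2$ and
\[
\cB_D(\bw,\bw')=a_D(w_1,w_1')-\sigma(y_2,y_1')+a_D(w_2',w_2)+\sigma(y_1,y_2').
\]
The HDG solution of \eqref{eq:system} satisfies
$\cB_\Omega(\bw,\bw')=(f,y_1')+(g,y_2')$ for all $\bw'\in X(\Omega)^2$.

Let $J(w_1,w_2)=(w_1-w_2,w_1+w_2)$. This is the test function of
\cite[Lemma 3.4]{LZ1}, and a direct computation gives
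\begin{equation}\label{eq:rot}
\cB_D(\bw,J\bw)=|\bw|_D^2 .
\end{equation}

\section{The BDDC algorithm}\label{sec:bddc}

\subsection{Domain decomposition and the interface problem}
Let $\Omega$ be partitioned into subdomains $\Omega_i$ that are unions of
triangles, with interface $\Gamma$. The following is assumed throughout.

\begin{assumption}\label{as:basic}
There is a constant $C_0\ge1$ such that:
\begin{enumerate}
\item $C_0^{-1}\le\tau_1-\frac12\bz\cdot\bn\le C_0$ on $\dT$;
\item $|\bz(x)-\bz(x')|\le C_0|x-x'|/H$ for all $x,x'$;
\item each $\Omega_i$ is a convex polygon of diameter at most $C_0H$ that
contains a disc of radius $H/C_0$ and whose sides, called edges, have length at
least $H/C_0$. Two subdomains share a whole edge, a vertex, or nothing.
\end{enumerate}
\end{assumption}

The stabilizer used in the experiments of \cite{LZ2} satisfies (1). We write
$A\lesssim B$ if $A\le CB$, and $A\approx B$ if also $B\lesssim A$. All constants
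depend only on $C_0$, $k$ and the shape regularity and quasi-uniformity of
$\mathcal T_h$.

Let $\bm\Lambda^{(i)}_\Gamma$ be the space of traces $\bl=(\lambda_1,\lambda_2)$
of $X(\Omega_i)^2$ on $\partial\Omega_i$. The \emph{optimal control extension}
$\mathcal H_i\bl\in X(\Omega_i)^2$ has trace $\bl$ and satisfies
$\cB_{\Omega_i}(\mathcal H_i\bl,\bw')=0$ for all $\bw'$ with zero trace. It is
well defined by \eqref{eq:rot}, because $|w|_{\Omega_i}=0$ implies that
$y=\lambda$ is constant. The local Schur complement is
\[
\cS_i(\bl,\bmu)=\cB_{\Omega_i}(\mathcal H_i\bl,\bw')
\qquad\text{for any $\bw'$ with trace }\bmu .
\]
Let $\cS=\sum_i\cS_i$ on $\prod_i\bm\Lambda^{(i)}_\Gamma$, and let $\Lh$ be the
subspace of single-valued functions. The trace $\bl_\Gamma\in\Lh$ of the HDG
solution satisfies $\cS(\bl_\Gamma,\bmu)=\mathbf g_\Gamma(\bmu)$ for all
$\bmu\in\Lh$, where $\mathbf g_\Gamma$ is the condensed right-hand side.

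\subsection{The BDDC preconditioner}
On each interface edge we choose some linear functionals of the scalar trace,
the \emph{primal constraints}. The partially assembled space $\Lt$ consists of
the elements of $\prod_i\bm\Lambda^{(i)}_\Gamma$ for which these functionals take
the same values on the two sides, for both components. Let $\ED:\Lt\to\Lh$ be the
arithmetic mean of the two sides, and let $\PD=\mathbf I-\ED$. The
preconditioner maps a functional $\ell$ on $\Lh$ to $\ED\bm\xi$, where
\begin{equation}\label{eq:prec}
\bm\xi\in\Lt,\qquad\cS(\bm\xi,\bmu)=\ell(\ED\bmu)\quad\forall\bmu\in\Lt .
\end{equation}
The choice $\ell=\cS(\bl,\cdot)$ defines the preconditioned operator
$\Tb\bl=\ED\bm\xi$. In the matrix notation of \cite{LZ2},
$\Tb=\widetilde{\mathbf R}_{\mathbf D,\Gamma}^T\widetilde{\mathbf S}_\Gamma^{-1}
\widetilde{\mathbf R}_{\mathbf D,\Gamma}\widehat{\mathbf S}_\Gamma$.

\section{Extensions and norms}\label{sec:norms}

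\subsection{The interface norm}
Put $\cM(\bl,\bmu)=\cS(\bl,J\bmu)$. By \eqref{eq:rot},
\[
\|\bl\|_i^2:=|\mathcal H_i\bl|_{\Omega_i}^2=\cS_i(\bl,J\bl),\qquad
\|\bl\|^2:=\sum_i\|\bl\|_i^2=\cM(\bl,\bl).
\]
This is a norm on $\Lt$ if $\sigma>0$ or if the edge averages are primal, and
then \eqref{eq:prec} is uniquely solvable. For $\eps=1$ it is a multiple of the
$\mathbf M_\Gamma$-norm of \cite{LZ2}. We run GMRES in the corresponding inner
product, and $\mathbf r_m$ is the $m$th residual of the preconditioned system.
The map $J$ is a bijection of $\Lt$ that commutes with $\ED$, so $\Tb$ does not
change when $\cS$ is replaced by $\cM$.

We separate the advective and Robin terms from the rest by writing
\begin{gather}
\cB_D(\bw,\bw')=c_D(w_1,y_1')-c_D(w_2,y_2')-\cR_D(\bl,\bl')
+O(|\bw|_D|\bw'|_D),\label{eq:split}\\
\cR_D(\bl,\bl')=\tfrac12\la\bz\cdot\bn\,\lambda_1,\lambda_1'\ra_{\partial D}
-\tfrac12\la\bz\cdot\bn\,\lambda_2,\lambda_2'\ra_{\partial D},
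\qquad\cR_i=\cR_{\Omega_i}.\notag
\end{gather}

\subsection{Conforming extensions}
Let $\nu=\eps+h$, so that $\Pe=H/\nu$. The next assumption is in force except in
Theorem~\ref{thm:trans} and Lemmas~\ref{lem:trans} and \ref{lem:gmres}.

\begin{assumption}\label{as:res}
We have $\nu\le H$, and either $k=0$ or $h\le C_0\eps$.
\end{assumption}

Let $\sigma_*=\min\{\sigma,1/h\}$ if $k=0$ and $\sigma_*=\min\{\sigma,\nu/h^2\}$
if $k\ge1$. Define
$\|\phi\|_{e,U}^2=\nu\|\nabla\phi\|_U^2+\sigma_*\|\phi\|_U^2$, where $U$ is
omitted when it is the whole domain of $\phi$. On $H^1(D)$ we also use
\[
\|v\|_W^2=\|v\|_e^2+\sup_{\phi\in H^1_0(D)}
\frac{(\bz\cdot\nabla v,\phi)^2}{\|\phi\|_e^2},\qquad
\|\phi\|_*=\sup_{v\in H^1(D)}
\frac{|(\bz\cdot\nabla v,\phi)|}{\nu^{1/2}\|\nabla v\|_D}
\le\nu^{-1/2}\|\phi\|_D .
\]
For a function $\mu$ on $\partial D$ we introduce the seminorm
\[
N_D(\mu)=\big\||\bz\cdot\bn|^{1/2}\mu\big\|_{\partial D}+\inf_{\phi\in H^1(D)}
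\Big(\|\phi\|_e+\|\phi\|_*+(\nu/h)^{1/2}\|\mu-\phi\|_{\partial D}\Big),
\]
and we set $N_i(\bmu)=N_{\Omega_i}(\mu_1)+N_{\Omega_i}(\mu_2)$.

\begin{lemma}\label{lem:conf}
Let $D$ be a convex union of subdomains.

{\rm(a)} Each $w=(y,\lambda)\in X(D)$ has a \emph{companion} $v\in H^1(D)$ that
vanishes on the element edges in $\partial\Omega$ and satisfies
\[
\|v\|_e+h^{-1/2}\|y-v\|_D+(\nu/h)^{1/2}\|\lambda-v\|_{\partial D}\lesssim|w|_D .
\]

{\rm(b)} Let $\phi\in H^1(D)$ and let $\mu$ be the trace of an element of $X(D)$.
There is $w'=(y',\lambda')\in X(D)$ with trace $\mu$ such that
\[
\|y'-\phi\|_D\lesssim h^{1/2}\|\phi\|_e,\qquad
|w'|_D\lesssim\|\phi\|_e+(\nu/h)^{1/2}\|\mu-\phi\|_{\partial D},
\]
and such that every $w\in X(D)$ and its companion $v$ satisfy
\[
|c_D(w,y')-(\bz\cdot\nabla v,\phi)|\lesssim
|w|_D\big(\|\phi\|_e+\|\bz\cdot\bn\,\phi\|_{\partial D}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:flux}
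Let $\bl,\bmu\in\bm\Lambda_\Gamma^{(i)}$, and let $v_1,v_2$ be the companions of
the two components of $\mathcal H_i\bl$. Then
\[
\|v_l\|_W\lesssim\|\bl\|_i,\qquad
|\cS_i(\bl,\bmu)+\cR_i(\bl,\bmu)|\lesssim\|\bl\|_iN_i(\bmu).
\]
\end{lemma}

\begin{proof}
Given $\phi$ and $\mu$, take $w'$ from Lemma~\ref{lem:conf}(b) and put
$\bmu=(\mu,0)$. By \eqref{eq:split},
\begin{multline*}
|\cS_i(\bl,\bmu)+\cR_i(\bl,\bmu)-(\bz\cdot\nabla v_1,\phi)|\\
\lesssim\|\bl\|_i\big(\|\phi\|_e+(\nu/h)^{1/2}\|\mu-\phi\|_{\partial\Omega_i}
+\|\bz\cdot\bn\,\mu\|_{\partial\Omega_i}\big).
\end{multline*}
The choice $\mu=0$, $\phi\in H^1_0(\Omega_i)$ gives the first estimate. For the
second, use $|(\bz\cdot\nabla v_1,\phi)|\lesssim\|\bl\|_i\|\phi\|_*$ and take the
infimum over $\phi$. The other component is treated in the same way.
\end{proof}

\subsection{Scales along an edge}\label{sec:scales}
Let $\cE$ be an edge of a subdomain $D$. Choose Cartesian coordinates $(s,n)$
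with $\cE=(0,|\cE|)\times\{0\}$ and $D\subset\{n>0\}$, and write
$\bz(s,0)=(\zeta_s(s),\zeta_n(s))$. Let $r(s)$ be the distance from $(s,0)$ to the
nearer endpoint of $\cE$. For a small constant $c_0$, the triangle
$\Delta=\{0<n<c_0r(s)\}$ lies in $D$, and its closure meets the other edges only
at the endpoints of $\cE$. Define the functions of $s$
\[
\eta=\sqrt{\nu(r+\nu)},\qquad a=|\bz(s,0)|+\frac\nu\eta,\qquad
b=|\zeta_n|+\sqrt{\frac{\nu a}\eta},\qquad\delta=\frac\nu b .
\]
They are the same for the two subdomains that share $\cE$. The function $\delta$
is the width of the boundary layer produced by data of wavelength $\eta$. From
the definitions and Assumption~\ref{as:basic}(2),
\begin{equation}\label{eq:scales}
\frac\eta H\lesssim\frac\nu\eta\le b\le2a\le4,\qquad\delta\le\eta,\qquad
\frac a\eta\le\frac\nu{\delta^2},\qquad
\frac{|\eta'|}\eta+\frac{|a'|}a+\frac{|b'|}b\lesssim\frac1\eta .
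\end{equation}
Since $|\eta(s')^2-\eta(s)^2|\le\nu|s'-s|$ and $\eta\ge\nu$, the function $\eta$
changes by a bounded factor when $|s'-s|\lesssim\eta(s)$. By \eqref{eq:scales} so
do $a$, $b$ and $\delta$.

Let $M=\lceil\Pe^{1/2}\rceil$. We cut every edge, including those on
$\partial\Omega$, at the points where
\begin{equation}\label{eq:grading}
r=\frac{|\cE|}2\Big(\frac jM\Big)^2,\qquad j=1,\dots,M .
\end{equation}
The resulting $2M$ intervals $I$ are the \emph{subedges}. They need not be
aligned with the mesh. On the $j$th subedge from an endpoint we have
$|I|\approx j\nu\approx\eta$. In particular $a$, $b$ and $\delta$ are constant up
to bounded factors on each subedge. Also $b\approx1$ where $r\lesssim\nu$.

\section{The convergence rate of the BDDC preconditioned system}\label{sec:conv}

\begin{assumption}\label{as:primal}
For every subedge $I\subset\Gamma$, the primal constraints include
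\[
\int_I\lambda\,ds\qquad\text{and}\qquad\int_I\bz\cdot\bn\,\lambda\,ds .
\]
\end{assumption}

This requires at most $4\lceil\Pe^{1/2}\rceil$ constraints per edge for each of
the two variables. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic}--\ref{as:primal} hold, let $0<\beta\le\infty$, and
put $\omega=1+\log(1+\eps/h)$. There are constants $C$ and $\gamma$, independent
of $\eps$, $\beta$, $h$, $H$ and the number of subdomains, such that
$\|\Tb\|\le C\omega^2$, $\|\Tb^{-1}\|\le C$ and
\begin{equation}\label{eq:rate}
\|\mathbf r_m\|\le4^{-\lfloor m/m_0\rfloor}\|\mathbf r_0\|
\qquad\text{with}\quad m_0\le C\omega^\gamma .
\end{equation}
Suppose in addition that, on each interface edge $\cE$, the averages over the
segments of length $2^jh\le\min\{\nu,|\cE|/4\}$, $j=0,1,\dots$, that start at an
endpoint of $\cE$ are primal. Then $\omega$ can be replaced by $1$.
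\end{theorem}

The second theorem shows that a coarse space of smaller order cannot do the same.

\begin{theorem}\label{thm:lower}
Let $\Omega=(0,1)^2$ be divided into squares of side $H$, let $\bz=(1,0)$ and
$\beta<\infty$, and let Assumptions~\ref{as:basic} and \ref{as:res} hold.
Consider any primal constraints with at most $M_0\ge1$ functionals per edge.
There is a constant $c>0$ with the following property. If
\[
1\le m\le c\min\Big\{\frac1H,\ \frac{\beta^{1/2}}H,\
\Big(\frac{\Pe}{M_0^2}\Big)^{1/3}\Big\},
\]
then there is a desired state $y_d$ for which the $m$th GMRES iterate $\bl_m$,
started from zero, satisfies $\|\bl_\Gamma-\bl_m\|\ge c\|\bl_\Gamma\|>0$.
\end{theorem}

The third theorem concerns a small control cost and allows unresolved meshes of
any degree.

\begin{theorem}\label{thm:trans}
Let Assumption~\ref{as:basic} hold and let $k\ge0$. Suppose that $\eps\le C_0h$,
$\beta^{1/2}\le C_0H$ and $|\bz\cdot\bn|\ge1/C_0$ on $\Gamma$. Then the bounds of
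Theorem~\ref{thm:main} hold with $\omega=1$ for every choice of primal
constraints, including none.
\end{theorem}

\begin{remark}
By the bounds on $\Tb$ and $\Tb^{-1}$, the estimate \eqref{eq:rate} holds for the
error as well, with an extra factor $C\omega^2$. Take $h=\eps$, so that $\omega$
is bounded, and let $\Pe$, $1/H$ and $\beta^{1/2}/H$ tend to infinity in the
setting of Theorem~\ref{thm:lower}. The number of iterations needed for a fixed
small error reduction stays bounded with the $O(\Pe^{1/2})$ constraints of
Assumption~\ref{as:primal}. It is unbounded, in the worst case over the data, for
every choice of $o(\Pe^{1/2})$ constraints, adaptive choices included.
\end{remark}

\subsection{Edge estimates}
Let $D$ be a subdomain and $\cE$ one of its edges. The first estimate is the
reason for the grading \eqref{eq:grading}.

\begin{lemma}\label{lem:osc}
For every $v\in H^1(D)$,
\[
\sum_{I\subset\cE}\inf_{c\in\mathbb R}\int_Ib\,(v-c)^2\,ds\lesssim\|v\|_W^2 .
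\]
\end{lemma}

Fix $R_0\ge1$ so large that $\Delta$ contains the half-disc of radius $3\eta(s)$
about $(s,0)$ whenever $r(s)\ge R_0\nu$. Let $\chi_0(s)$ be $0$ for
$r\le R_0\nu$, $1$ for $r\ge2R_0\nu$, and linear in $r$ in between. Define the
layer $\cL=\{r(s)>R_0\nu,\ 0<n<\delta(s)\}$, and for $q\in H^1(\Delta)$ put
\[
[q]^2=\|q\|_{e,\Delta}^2+\sup_{\psi\in H^1_0(\cL)}
\frac{(\zeta_s\partial_sq,\psi)^2}{\|\psi\|_e^2}.
\]
This seminorm involves $\bz$ only through its tangential component on $\cE$. It
is therefore preserved by reflection across $\cE$.

\begin{lemma}\label{lem:lift}
{\rm(a)} For $v\in H^1(D)$ we have $[v]\lesssim\|v\|_W$.

{\rm(b)} For $q\in H^1(\Delta)$ there is $\phi_\cE\in H^1(D)$ with
$\phi_\cE=\chi_0q$ on $\cE$, $\phi_\cE=0$ on $\partial D\setminus\cE$, and
\[
\|\phi_\cE\|_e+\|\phi_\cE\|_*\lesssim[q]+\|b^{1/2}q\|_\cE .
\]
\end{lemma}

\subsection{Average operator estimates}
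Let
\[
\mathcal Z=\Lh\cup\{\zz\in\Lt:\ \cS(\zz,\bmu)=0\ \ \forall\bmu\in\Lh\}.
\]
We look for constants $C_S,C_P\ge1$ such that
\begin{equation}\label{eq:two}
|\cM(\bl,\bd)|\le C_S\|\bl\|\,\|\bd\|,\qquad\|\PD\bl\|\le C_P\|\bl\|
\qquad\forall\bl\in\mathcal Z,\ \bd\in\PD\Lt .
\end{equation}

\begin{lemma}\label{lem:avg}
Under the hypotheses of Theorem~\ref{thm:main}, \eqref{eq:two} holds with
$C_S\lesssim1$ and $C_P\lesssim\omega$. With the additional constraints of that
theorem, $C_P\lesssim1$.
\end{lemma}

\begin{proof}
We prove both estimates for all $\bl\in\Lt$. Lemmas~\ref{lem:conf}(a),
\ref{lem:flux} and \ref{lem:osc}, together with $b\lesssim\nu/h$, give
\begin{equation}\label{eq:osc}
\sum_{I\subset\partial\Omega_i}\inf_c\int_Ib\,(\lambda_l-c)^2\,ds
\lesssim\|\bl\|_i^2\qquad\forall\bl\in\bm\Lambda^{(i)}_\Gamma,\ l=1,2 .
\end{equation}

\emph{The bound for $C_S$.} Let $\bd\in\PD\Lt$. Its components have zero average
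and zero flux weighted average on every subedge. Hence
$\|b^{1/2}d_l\|_{\partial\Omega_i}\lesssim\|\bd\|_i$ by \eqref{eq:osc}. In
$\cR_i(\bl,J\bd)$ we may subtract a constant from $\bl$ on each subedge, so
\eqref{eq:osc} also gives $|\cR_i(\bl,J\bd)|\lesssim\|\bl\|_i\|\bd\|_i$. By
Lemma~\ref{lem:flux} it remains to show that $N_i(\bd)\lesssim\|\bd\|_i$.

Let $v$ be the companion of a component of $\mathcal H_i\bd$. Then
$\|v\|_W+\|b^{1/2}v\|_{\partial\Omega_i}\lesssim\|\bd\|_i$. Extend $1-\chi_0$ from
$\partial\Omega_i$ to a function $\chi_V$ with $0\le\chi_V\le1$ and
$|\nabla\chi_V|\lesssim1/\nu$, supported in the set $V$ of points of $\Omega_i$
within distance $C\nu$ of a vertex. Since $b\approx1$ near the vertices, a scaled
Friedrichs inequality gives
\[
\nu^{-1}\|v\|_V^2\lesssim\nu\|\nabla v\|_V^2+\|b^{1/2}v\|_{\partial\Omega_i}^2 .
\]
Thus $\|\chi_Vv\|_e+\|\chi_Vv\|_*\lesssim\|\bd\|_i$. Take $\phi_\cE$ from
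Lemma~\ref{lem:lift} with $q=v$. The function $\phi=\chi_Vv+\sum_\cE\phi_\cE$
equals $v$ on $\partial\Omega_i$, and using it in the definition of $N_i$ proves
the claim.

\emph{The bound for $C_P$.} Let $\bd=\PD\bl$. By Lemma~\ref{lem:flux},
\[
\|\bd\|_i^2=\cS_i(\bd,J\bd)\lesssim\|\bd\|_iN_i(\bd)+N_i(\bd)^2,
\]
so $\|\bd\|_i\lesssim N_i(\bd)$. Let $\cE$ be shared by $\Omega_i$ and $\Omega_j$.
Let $\mu=\lambda_l^{(i)}-\lambda_l^{(j)}$ on $\cE$ and $\mu=0$ on the rest of
$\partial\Omega_i$. It suffices to prove that $N_{\Omega_i}(\mu)\lesssim\omega B$,
where $B=\|\bl\|_i+\|\bl\|_j$.

With the companions $v^{(i)}$ and $v^{(j)}$ from the two sides, define
$q(s,n)=v^{(i)}(s,n)-v^{(j)}(s,-n)$ on $\Delta$. The function $\mu$ has zero
average on each subedge. Therefore \eqref{eq:osc} and Lemmas~\ref{lem:conf}(a),
\ref{lem:flux} and \ref{lem:lift}(a) imply
\[
[q]+(\nu/h)^{1/2}\|\mu-q\|_\cE+\|b^{1/2}\mu\|_\cE+\|b^{1/2}q\|_\cE\lesssim B .
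\]
We use $\phi=\phi_\cE+\theta q$, where $\theta=0$ outside $\Delta$ and
\[
\theta=(1-\chi_0)\min\{1,r/h\}\Big(1-\frac n{c_0r}\Big)\quad\text{in }\Delta .
\]
The function $\theta$ vanishes outside $\Delta_0=\Delta\cap\{r<2R_0\nu\}$, and
$|\nabla\theta|+1/\nu\lesssim1/(r+h)$ on $\Delta_0$. On $\cE$ we have $\phi=q$
except where $r<h$, and there $|\phi-q|\le|q|$. With the trace inequality on
$\Delta\cap\{r<h\}$ we obtain
\[
N_{\Omega_i}(\mu)^2\lesssim B^2+\nu\int_{\Delta_0}\frac{q^2}{(r+h)^2}\,dx .
\]

The last term is treated as in the classical edge lemma (cf.\ \cite{TW}). Cut
each half of $\Delta_0$ along the lines $r=2^ph\le\min\{\nu,|\cE|/4\}$,
$p=0,1,\dots$. This gives $O(\omega)$ shape-regular pieces $A_p$ of diameter
$\approx2^ph$, and the last one has diameter $\approx\nu$. Let $q_p$ be the
average of $q$ over $\overline{A_p}\cap\cE$. By the Poincar\'e inequality the term
is $\lesssim B^2+\nu\sum_pq_p^2$. The last average satisfies
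$\nu q_p^2\lesssim\|b^{1/2}q\|_\cE^2$, and
$|q_{p+1}-q_p|\lesssim\|\nabla q\|_{A_p\cup A_{p+1}}$. Hence
$\nu q_p^2\lesssim\omega B^2$ for each $p$, and the sum is
$\lesssim\omega^2B^2$.

With the additional constraints, $\mu$ has zero average over
$\overline{A_p}\cap\cE$ for all pieces but the last. For these pieces
$q_p^2\lesssim h^{-1}\|\mu-q\|^2_{\overline{A_p}\cap\cE}$, so the sum is
$\lesssim B^2$.
\end{proof}

\begin{lemma}\label{lem:trans}
Under the hypotheses of Theorem~\ref{thm:trans}, \eqref{eq:two} holds with
$C_S,C_P\lesssim1$.
\end{lemma}

\subsection{Upper bound, resolvent bound and the residual polynomial}

\begin{lemma}\label{lem:gmres}
If \eqref{eq:two} holds, then
\begin{equation}\label{eq:res}
\|\Tb\|\le C_u:=3C_SC_P^2,\qquad
\|(\Tb+t)^{-1}\|\le\frac{3C_S^2}{1+t}\quad\forall t\ge0 .
\end{equation}
Moreover, there is a polynomial $\pi$ of degree at most $2(1+4C_u)^{12C_S^2}$ with
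$\pi(0)=1$ and $\|\pi(\Tb)\|\le\frac14$.
\end{lemma}

\begin{proof}
Let $\bl\in\Lh$, let $\bm\xi$ solve \eqref{eq:prec} with $\ell=\cS(\bl,\cdot)$,
and put $\zz=\bl-\bm\xi$ and $\bd=\PD\zz$. Then
\[
\cM(\zz,\bmu)=\cM(\bl,\PD\bmu)\quad\forall\bmu\in\Lt,\qquad\Tb\bl=\bl-\zz+\bd .
\]
In particular $\zz\in\mathcal Z$. The choices $\bmu=\zz$ and $\bmu=\bd$ give
\[
\|\zz\|^2=\cM(\bl,\bd)=\cM(\zz,\bd).
\]
By \eqref{eq:two}, $\|\zz\|\le C_SC_P\|\bl\|$ and $\|\zz\|\le C_S\|\bd\|$. The
first of these bounds yields $\|\Tb\|\le C_u$. Next let
$\mathbf f=(\Tb+t)\bl=(1+t)\bl-\zz+\bd$, which lies in $\Lh$. Then
\[
\cM(\mathbf f,\bd)=t\|\zz\|^2+\|\bd\|^2 .
\]
Hence $\|\bd\|\le C_S\|\mathbf f\|$ and
$(1+t)\|\bl\|\le(1+C_S+C_S^2)\|\mathbf f\|$. This proves \eqref{eq:res}.

Call a polynomial $\pi$ good for $t$ if $\pi(-t)=1$ and $\|\pi(\Tb)\|\le\frac14$.
The polynomial $-x/(4C_u)$ is good for $t=4C_u$. Suppose that $\pi$ is good for
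$t$, and that $0\le t'<t$ with $t-t'\le(1+t)/(15C_S^2)$. The polynomial
\[
\widetilde\pi(x)=\pi(x)+(t-t')\frac{1-\pi(x)}{x+t}
\]
satisfies $\widetilde\pi(-t')=1$, and
$\|\widetilde\pi(\Tb)\|\le\frac14+\frac15\cdot\frac54=\frac12$ by \eqref{eq:res}.
So $\widetilde\pi^2$ is good for $t'$. We reach $t=0$ after at most
$\lceil15C_S^2\log(1+4C_u)\rceil$ such steps, and each step at most doubles the
degree.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:trans}]
Combine Lemma~\ref{lem:gmres} with Lemma~\ref{lem:avg} or Lemma~\ref{lem:trans},
and let $m_0$ be the degree of $\pi$. The minimization property of GMRES gives
$\|\mathbf r_m\|\le\|\pi(\Tb)^{\lfloor m/m_0\rfloor}\mathbf r_0\|$. Thus
\eqref{eq:rate} holds with $\gamma=24C_S^2$.
\end{proof}

\section{Proof of lemmas}\label{sec:proofs}

It remains to prove Lemmas~\ref{lem:conf}, \ref{lem:osc}, \ref{lem:lift} and
\ref{lem:trans}.

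\subsection{Proof of Lemma~\ref{lem:conf}}
\begin{proof}
(a) Let $m_K$ be the mean of $\lambda$ on $\partial K$. There is
$\psi\in P^{k+1}(K)$ whose tangential derivative on $\partial K$ is
$\lambda-m_K$, with
$\|\nabla\psi\|_K\lesssim h^{1/2}\|\lambda-m_K\|_{\partial K}$. Taking
$\mathbf r=\operatorname{curl}\psi$ in \eqref{eq:G} gives (cf.\ \cite{CDGT})
\[
\|\lambda-m_K\|_{\partial K}\lesssim h^{1/2}\|Gw\|_K .
\]
Hence $|m_K-m_{K'}|\lesssim\|Gw\|_{K\cup K'}$ if $K$ and $K'$ share an element
edge, and $|m_K|\lesssim\|Gw\|_K$ if $K$ has an edge on $\partial\Omega$. Let $v$
be the continuous piecewise linear function that vanishes on the element edges in
$\partial\Omega$ and, at every other node, equals the average of $m_K$ over the
adjacent triangles of $D$. Then
\[
\|\nabla v\|_D^2+h^{-1}\|\lambda-v\|_{\dT}^2+h^{-2}\sum_K\|v-m_K\|_K^2
\lesssim\|Gw\|_D^2 .
\]
By \eqref{eq:G}, $\|Gw-\nabla y\|_D\lesssim h^{-1/2}|w|_D$. In either case of
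Assumption~\ref{as:res} it follows that
\begin{equation}\label{eq:grad}
\nu\|Gw\|_D^2+h\|\nabla y\|_D^2\lesssim|w|_D^2 .
\end{equation}
Since $\|y-m_K\|_K\lesssim h\|\nabla y\|_K+h^{1/2}\|y-m_K\|_{\partial K}$, we get
$\|y-v\|_D^2\lesssim h|w|_D^2$. For $k=0$ this also bounds $\sigma_*\|v\|_D^2$.
For $k\ge1$, take $\mathbf r=x-x_K$ with $x_K\in K$ in \eqref{eq:G}. This shows
that the mean of $y$ on $K$ differs from $m_K$ by $O(\|Gw\|_K)$. So
$\|v\|_D\lesssim\|y\|_D+h\|Gw\|_D$, and again $\sigma_*\|v\|_D^2\lesssim|w|_D^2$.

(b) Let $\Pi$ and $P$ be the $L^2$ projections onto $P^k$ on the triangles and on
the element edges. Put $y'=\Pi\phi$ if $\sigma=\sigma_*$, and $y'=0$ otherwise. In
the second case $\sigma_*\ge1/h$. In both cases
\begin{equation}\label{eq:proj}
h^{-1}\|y'-\phi\|_D^2+\|y'-\phi\|_{\dT}^2+\sigma\|y'\|_D^2\lesssim\|\phi\|_e^2 .
\end{equation}
We have $G(y',P\phi)=\Pi\nabla\phi$ unless $k\ge1$ and $\sigma>\sigma_*$. In that
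case $\sigma_*=\nu/h^2$, and
$\eps\|G(0,P\phi)\|_D^2\lesssim(\nu/h)\|\phi\|_{\dT}^2\lesssim\|\phi\|_e^2$. So the
energy of $(y',P\phi)$ is $\lesssim\|\phi\|_e^2$. We obtain $w'$ by replacing
$P\phi$ with $\mu$ on $\partial D$. This correction has energy
$\lesssim(\nu/h)\|\mu-\phi\|_{\partial D}^2$.

By \eqref{eq:grad} and \eqref{eq:proj},
$|c_D(w,y'-\phi)|\lesssim|w|_D\|\phi\|_e$. Integration by parts gives
\[
c_D(w,\phi)-(\bz\cdot\nabla v,\phi)=-(y-v,\bz\cdot\nabla\phi)
+\la\bz\cdot\bn\,(\lambda-v),\phi\ra_{\partial D},
\]
and part (a) completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:osc}}
\begin{proof}
Let $v^\sharp\in H^1_0(D)$ represent the functional
$\phi\mapsto(\bz\cdot\nabla v,\phi)$ in the inner product of $\|\cdot\|_e$. For
open $U\subset D$ put $\fm(U)=\|v\|_{e,U}^2+\|v^\sharp\|_{e,U}^2$. Then
$\fm(D)=\|v\|_W^2$ and
\begin{equation}\label{eq:local}
|(\bz\cdot\nabla v,\phi)|\le\fm(U)^{1/2}\|\phi\|_e\qquad\forall\phi\in H^1_0(U).
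\end{equation}
For each subedge $I$ we construct $U_I\subset D$ and a number $c$ with
\begin{equation}\label{eq:goal}
b\|v-c\|_I^2\lesssim\fm(U_I),
\end{equation}
in such a way that the sets $U_I$ have bounded overlap. In this proof $r$, $\eta$,
$a$, $b$ and $\delta$ denote values at the midpoint $x_I$ of $I$.

\emph{A Poincar\'e inequality.} Let $t_1>0$, and let $z\mapsto x(z)$ be a
bi-Lipschitz map of the unit square $Z$ onto $U\subset D$. Suppose that the
absolute value $\mathcal J$ of its Jacobian satisfies $\mathcal J\approx|U|$ and
$|\nabla_z\mathcal J|\lesssim|U|$. Suppose also that, for $j=1,2$ and some numbers
$|\alpha_j|\lesssim1$,
\begin{equation}\label{eq:chart}
\nu|\nabla z_j|^2\lesssim\frac1{t_1},\qquad
\Big|\frac{\partial x}{\partial z_j}-\alpha_jt_1\bz\Big|\lesssim(\nu t_1)^{1/2}.
\end{equation}
We claim that there is a number $c$ such that
\begin{equation}\label{eq:poin}
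(t_1^{-1}+\sigma_*)\|v-c\|_U^2\lesssim\fm(U).
\end{equation}
If $\sigma_*t_1\ge1$, take $c=0$. Otherwise let $\psi\in H^1_0(Z)$ have norm one,
and regard $\phi=\psi/\mathcal J$ as a function on $U$. Then
$t_1\|\phi\|_e^2+\|\phi\|_U^2\lesssim1/|U|$. By \eqref{eq:local} and
\eqref{eq:chart},
\[
\Big|\int_Z\frac{\partial v}{\partial z_j}\psi\,dz\Big|
=\Big|\int_U\frac{\partial x}{\partial z_j}\cdot\nabla v\,\phi\,dx\Big|
\lesssim\Big(\frac{t_1\fm(U)}{|U|}\Big)^{1/2}.
\]
Now \eqref{eq:poin} follows from the inequality of Ne\v cas \cite{Nec} on the
square, $\inf_c\|v-c\|_{L^2(Z)}\le C\|\nabla_zv\|_{H^{-1}(Z)}$.

We distinguish three cases. They involve a small constant $\kappa$ and a large
constant $Q$, which are fixed in this order.

\emph{Case 1: $a\eta\le Q^4\nu$.} Let $U_I\subset\Delta$ be a shape-regular
isosceles triangle with base $I$. Since $b|I|\lesssim\nu$, the trace and
Poincar\'e inequalities give \eqref{eq:goal}.

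In the other two cases $a\eta>Q^4\nu$. Then $|\bz(x_I)|\ge(1-Q^{-4})a$ and
$\eta\le CQ^{-4}r$ with $C$ independent of $Q$.

\emph{Case 2: $|\zeta_n(x_I)|\le Q(\nu a/\eta)^{1/2}$.} The right-hand side is at
most $a/Q$, so $|\zeta_s(x_I)|\ge a/2$. Put $U_I=I\times(0,\delta)$ and
$t_1=\eta/a$. Then $\nu t_1\approx\delta^2$ and $t_1b\approx\delta$. By
\eqref{eq:scales}, $|\bz-(\zeta_s(x_I),0)|\lesssim b$ on $U_I$. So the affine map
of $Z$ onto $U_I$ satisfies \eqref{eq:chart} with
$\alpha_1=|I|/(t_1\zeta_s(x_I))$ and $\alpha_2=0$. We also have the
one-dimensional trace inequality
\begin{equation}\label{eq:trace}
b\|v-c\|_I^2\lesssim\frac\nu{\delta^2}\|v-c\|_{I\times(0,\delta/4)}^2
+\nu\|\partial_nv\|_{I\times(0,\delta/4)}^2 .
\end{equation}
Together with \eqref{eq:poin} it gives \eqref{eq:goal}.

\emph{Case 3: $|\zeta_n(x_I)|>Q(\nu a/\eta)^{1/2}$.} Replacing $\bz$ by $-\bz$ if
necessary, we may assume that $\zeta_n(x_I)\ge b/2$. Put
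\[
t_0=\frac\nu{b^2},\qquad t_1=\frac\kappa\nu\Big(\frac{b\eta}a\Big)^2 .
\]
Since $b^2\eta/(a\nu)\ge Q^2$, we have
\begin{equation}\label{eq:times}
t_1\ge\kappa Q^4t_0,\qquad t_1\ge\kappa Q^2\frac\eta a,\qquad
at_0\le\frac\eta{Q^2},\qquad at_1\le2\kappa b(r+\nu).
\end{equation}
Consider the half-disc of radius $3|I|+2at_1$ about $x_I$. By \eqref{eq:scales}
and \eqref{eq:times}, its radius is at most $C(\kappa+Q^{-1})\min\{r,bH\}$, with
$C$ independent of $\kappa$ and $Q$. For small $\kappa$ and large $Q$ it therefore
lies in $\Delta$, and on it $|\bz-\bz(x_I)|\le b/4$. Thus on this half-disc the
speed is at most $2a$ and the $n$-component of $\bz$ is at least $b/4$.

Let $\Phi_t$ be the flow of $\bz$, and let $2I$ and $3I$ be the concentric
dilations of $I$. Define
\[
U_I=\{x=\Phi_t(s,0):\ s\in3I,\ 0<t<t_1\}.
\]
This set lies in the half-disc. Since $n$ increases at a rate of at least $b/4$
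along the trajectories, $(s,t)\mapsto x$ is bi-Lipschitz. The flow preserves area,
so the Jacobian is $\zeta_n(s)\approx b$, and $|I|\,|\zeta_n'|\lesssim b$. We have
$\partial_tx=\bz$, and Gronwall's inequality gives
$\partial_sx=(1,0)+O(t_1/H)=(1,0)+O(b/a)$. It follows that the flow coordinates
satisfy
\[
|\nabla s|\lesssim a/b,\qquad|\nabla t|\lesssim1/b .
\]
Projecting $(1,0)$ onto $\bz(x_I)$ shows that $\partial_sx=\alpha\bz+O(b/a)$ for a
number $|\alpha|\lesssim1/a$. Rescale $3I\times(0,t_1)$ to the unit square. Since
$(\nu t_1)^{1/2}\approx b\eta/a$, these estimates and \eqref{eq:times} give
\eqref{eq:chart}, with $\alpha_1=3|I|\alpha/t_1$ and $\alpha_2=1$. So
\eqref{eq:poin} holds on $U_I$.

It remains to pass from the long tube $U_I$ to a thin layer along $I$. Take $Q$ so
large that $t_1\ge2t_0$ and $2at_0\le|I|/2$. Let $\chi$ be a fixed Lipschitz
function of the rescaled coordinates that equals $1$ for $s\in2I$, $t\le t_1/2$
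and vanishes for $s\in\partial(3I)$ and for $t=t_1$. Put
\[
\varrho=\min\{1,t/t_0\}\,\chi^2,\qquad\phi=\varrho\,(v-c)\in H^1_0(U_I),\qquad
Y^2=\frac1{t_0}\int_{U_I\cap\{t<t_0\}}\chi^2(v-c)^2\,dx .
\]
In the flow coordinates $\bz\cdot\nabla=\partial_t$. Hence, by \eqref{eq:poin},
\[
-2(\bz\cdot\nabla v,\phi)=\int_{U_I}(v-c)^2\partial_t\varrho\,dx
=Y^2+O(\fm(U_I)).
\]
Moreover $\nu|\nabla(t/t_0)|^2\lesssim1/t_0$ and
$\nu|\nabla\chi|^2\lesssim1/t_1$, so $\|\phi\|_e^2\lesssim Y^2+\fm(U_I)$. Now
\eqref{eq:local} and Young's inequality give $Y^2\lesssim\fm(U_I)$.

The backward trajectory from a point of the rectangle $I\times(0,\delta/4)$
reaches $\cE$ in a time less than $t_0$, and it does so at a point of $2I$. Thus
$t<t_0$ and $\chi=1$ on this rectangle. Since $\nu/\delta^2=1/t_0$, the inequality
\eqref{eq:trace} yields \eqref{eq:goal}.

\emph{Overlap.} In Cases 1 and 2 the set $U_I$ lies above $I$, so these sets are
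disjoint. If $x\in U_I$ in Case 3, then the backward or the forward trajectory
from $x$ first meets $\partial D$ at a point of $3I$. Each point of $\cE$ lies in
a bounded number of the intervals $3I$. Summing \eqref{eq:goal} over $I$ proves
the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lift}}
\begin{proof}
Norms without a subscript are $L^2$ norms in this proof. By \eqref{eq:scales},
\begin{equation}\label{eq:freeze}
|\bz(s,n)-(\zeta_s(s),0)|\lesssim\frac\nu{\delta(s)},\qquad\frac{n^2}H\lesssim\nu
\qquad\text{for }(s,n)\in\Delta\text{ with }n\lesssim\delta(s).
\end{equation}
Part (a) follows, because $\|\psi/\delta\|\le\|\partial_n\psi\|$ for
$\psi\in H^1_0(\cL)$.

For part (b), let $B=[q]+\|b^{1/2}q\|_\cE$ and
$\delta_*=\min\{\delta,(\nu/\sigma_*)^{1/2}\}$. Integration in the normal
direction gives
\[
\nu\|q/\delta_*\|_\cL^2\lesssim\nu\|\partial_nq\|_\cL^2+\|b^{1/2}q\|_\cE^2
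+\sigma_*\|q\|_\cL^2\lesssim B^2 .
\]
Put $\chi=\chi_0(s)\max\{0,1-n/\delta_*(s)\}$ and $q_0=\chi q$, extended by zero to
the half-plane $\{n>0\}$. By \eqref{eq:scales}, $|\nabla\chi|\lesssim1/\delta_*$
and $|\zeta_s\partial_s\chi|\lesssim a/\eta\le\nu/\delta_*^2$. Therefore
\[
\|q_0\|_e+\nu^{1/2}\|q_0/\delta\|\lesssim B .
\]
Let $\psi$ be smooth with compact support in the open half-plane. Then
$\|\psi/\delta_*\|_{\{n<\delta_*\}}\le\|\partial_n\psi\|$. Since
$\sigma_*\le\nu/\delta_*^2$, we get
$\|\chi\psi\|_e\lesssim\nu^{1/2}\|\nabla\psi\|$. Consequently
\[
|(\zeta_s\partial_sq_0,\psi)|
\le|(\zeta_s\partial_sq,\chi\psi)|+|(q\,\zeta_s\partial_s\chi,\psi)|
\lesssim\nu^{1/2}B\|\nabla\psi\| .
\]
So $\zeta_s\partial_sq_0=\nabla\cdot\mathbf F$ in the half-plane, for a field with
$\|\mathbf F\|\lesssim\nu^{1/2}B$.

For $\rho\in C_c^\infty((-1,1)\times(1,2))$ define
\[
(A_\rho u)(s,n)=\int\rho(\xi)\,u(s+n\xi_1,n\xi_2)\,d\xi .
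\]
The maps $(s,n)\mapsto(s+n\xi_1,n\xi_2)$ are uniformly bi-Lipschitz automorphisms
of the half-plane that fix its boundary. Hence $A_\rho$ is bounded in $L^2$ and in
the $H^1$ seminorm, and it multiplies traces by $\int\rho$. Integration by parts
in $\xi$ gives $nA_\rho(\partial_ju)=-A_{\partial_j\rho}u$.

Fix $\rho$ with $\int\rho=1$, and set
\[
\Theta=nA_\rho q_0,\qquad
\phi_\cE=\partial_n\Theta=A_{\rho-\nabla\cdot(\xi\rho)}q_0 .
\]
Then $\phi_\cE$ has trace $\chi_0q$, and $\|\phi_\cE\|_e\lesssim B$. A point
$(s',n')$ in the support of $q_0$ contributes to the value at $(s,n)$ only if
$|s-s'|\le n\le\delta(s')$, and then $\delta(s)\approx\delta(s')$. Thus $\Theta$
and $\phi_\cE$ vanish outside $\Delta\cap\{n\lesssim\delta\}$, and
\[
\nu^{1/2}\big(\|\phi_\cE/\delta\|+\|(A_\rho q_0)/\delta\|\big)\lesssim B .
\]

Let $v\in H^1(D)$. Since $\zeta_s\Theta\in H^1_0(D)$, we may exchange the two
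derivatives to obtain
\[
(\zeta_s\partial_sv,\phi_\cE)=(\partial_sv,\partial_n(\zeta_s\Theta))
=(\partial_nv,\partial_s(\zeta_s\Theta)).
\]
By \eqref{eq:freeze}, the left-hand side differs from
$(\bz\cdot\nabla v,\phi_\cE)$ by $O(\nu^{1/2}B\|\nabla v\|)$. Finally,
\[
\partial_s(\zeta_s\Theta)=n\zeta_s'A_\rho q_0
+n\big(\zeta_sA_\rho(\partial_sq_0)-A_\rho(\zeta_s\partial_sq_0)\big)
+nA_\rho(\nabla\cdot\mathbf F).
\]
Since $|\zeta_s'|\lesssim1/H$ and $\delta^2/H\lesssim\nu$, the three terms have
norms bounded by multiples of $\nu\|(A_\rho q_0)/\delta\|$, $\nu\|\nabla q_0\|$
and $\|\mathbf F\|$. Each of these is $\lesssim\nu^{1/2}B$. Hence
$\|\phi_\cE\|_*\lesssim B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trans}}
\begin{proof}
Write $\|\bl\|_\Gamma^2=\sum_i\|\bl\|_{\partial\Omega_i}^2$. In \eqref{eq:split},
take the test function that equals $\bmu$ on $\partial\Omega_i$ and is zero
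elsewhere. Since $\eps\lesssim h$,
\begin{equation}\label{eq:easyflux}
|\cS_i(\bl,\bmu)+\cR_i(\bl,\bmu)|\lesssim\|\bl\|_i\|\bmu\|_{\partial\Omega_i}.
\end{equation}
It follows that $\|\bl\|\lesssim\|\bl\|_\Gamma$ and
$|\cM(\bl,\bmu)|\lesssim\|\bl\|_\Gamma\|\bmu\|_\Gamma$. As $\PD$ is a contraction
for $\|\cdot\|_\Gamma$, it suffices to prove
\begin{equation}\label{eq:L2trace}
\|\bl\|_\Gamma\lesssim\|\bl\|\qquad\forall\bl\in\mathcal Z\cup\PD\Lt .
\end{equation}

The sign of $\bz\cdot\bn$ is constant on each interface edge. If
$\cS(\bl,\cdot)$ vanishes on $\Lh$, sum \eqref{eq:easyflux} over $i$, with
$\bmu\in\Lh$ equal to the jump of $\bl$ up to a suitable sign for each edge and
component. This gives $\|\PD\bl\|_\Gamma\lesssim\|\bl\|$. If $\bl$ lies in $\Lh$
or in $\PD\Lt$, its values on the two sides agree up to sign. In all three cases
\begin{equation}\label{eq:squares}
\int_\Gamma\big|(\lambda_l^{(i)})^2-(\lambda_l^{(j)})^2\big|\,ds
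\lesssim\|\bl\|\,\|\bl\|_\Gamma ,
\end{equation}
where $i$ and $j$ refer to the two sides.

We now use a weighted energy estimate in the manner of \cite{JNP}. For an
interface edge $\cE$, let $n_\cE$ be the signed distance to its line, oriented
along the flow. Let $0\le\chi_\cE\le1$ be a cutoff with $\chi_\cE=1$ on $\cE$ and
$|\nabla\chi_\cE|\lesssim1/H$. We take its support within a distance $cH$ of $\cE$
so small that $\bz\cdot\nabla n_\cE\ge1/(2C_0)$ there. Let $w=(y,\lambda)$ be, on
each $\Omega_i$, the $l$th component of $\mathcal H_i\bl$. Put
\[
\varrho=\sum_\cE\chi_\cE^2\int_0^{n_\cE/h}e^{-|t|}dt,\qquad
Y^2=\frac1h\sum_\cE\int_\Omega\chi_\cE^2e^{-|n_\cE|/h}y^2\,dx .
\]
Then $|\varrho|\lesssim1$, and the condition on $\beta$ gives
$H^{-1}\|y\|_\Omega^2\lesssim\|\bl\|^2$. On each triangle, $e^{-|n_\cE|/h}$ changes
by a bounded factor and $\chi_\cE$ changes by $O(h/H)$. Hence
\begin{gather}
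Y^2\lesssim\int_\Omega y^2\,\bz\cdot\nabla\varrho\,dx+C\|\bl\|^2,\label{eq:Y1}\\
\|\lambda\|_\Gamma^2+h\sum_K\|\nabla\varrho\|_{L^\infty(K)}^2\|y\|_K^2
\lesssim Y^2+\|\bl\|^2 .\label{eq:Y2}
\end{gather}

Let $w'=(\Pi(\varrho y),P(\varrho\lambda))$. On each triangle we compare $w'$ with
$\varrho(x_K)w$, where $x_K\in K$. Inverse estimates, $\eps\lesssim h$ and
\eqref{eq:Y2} then give
\[
\sum_i|w'|_{\Omega_i}^2+\|\varrho y-y'\|_{\dT}^2\lesssim Y^2+\|\bl\|^2 .
\]
By \eqref{eq:split} and \eqref{eq:easyflux},
$|c_{\Omega_i}(w,y')|\lesssim\|\bl\|_i(|w'|_{\Omega_i}
+\|\lambda\|_{\partial\Omega_i})$. Since $\bz(x_K)\cdot\nabla y$ is orthogonal to
$\varrho y-y'$ on $K$, we also have
$|(\bz\cdot\nabla y,\varrho y-y')_K|\lesssim H^{-1}\|y\|_K^2$. Therefore
\[
\sum_i|c_{\Omega_i}(w,\varrho y)|\lesssim\|\bl\|(Y+\|\bl\|).
\]
On the other hand, integration by parts gives
\[
2c_{\Omega_i}(w,\varrho y)=-(y^2,\bz\cdot\nabla\varrho)
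-\la\varrho\,\bz\cdot\bn,(y-\lambda)^2\ra_{\dT}
+\la\varrho\,\bz\cdot\bn,\lambda^2\ra_{\partial\Omega_i}.
\]
With \eqref{eq:squares} and \eqref{eq:Y1} we conclude that
$Y^2\lesssim\|\bl\|(Y+\|\bl\|+\|\bl\|_\Gamma)$. Adding the two components and
using \eqref{eq:Y2} and Young's inequality proves \eqref{eq:L2trace}.
\end{proof}

\section{A lower bound for the size of the coarse space}\label{sec:lower}

We choose data for which the first $m$ Krylov vectors stay inside a strip, while
the solution has a fixed fraction of its energy outside it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kappa\in(0,1)$ be a small constant to be fixed below. The implied constants
in this proof do not depend on $\kappa$. Put
\[
L=2mH,\qquad n_*=\lfloor\kappa(\nu L)^{-1/2}\rfloor .
\]
If $c$ is small enough in terms of $\kappa$, the condition on $m$ implies
\begin{equation}\label{eq:param}
3L\le\tfrac14,\qquad\sigma L\le\kappa^2,\qquad\nu/L\le\kappa^2,\qquad
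n_*>4mM_0/H .
\end{equation}
Let $\bar x$ be a multiple of $H$ nearest to $\frac12$, and write $t=x_1-\bar x$.
We take $f=0$ and
\[
g=\sigma y_d=L^{-1}\mathbf 1_{\{|t|<L\}}\,\psi(x_2),\qquad
\psi\in\Psi=\operatorname{span}\{\sin(j\pi x_2):\ n_*<j\le2n_*\}.
\]

\emph{The Krylov space.} Say that a functional $\ell$ on $\Lh$ has reach $\rho$, a
multiple of $H$, if it depends only on the values on edges contained in
$\{|t|\le\rho\}$. The functional $\mathbf g_\Gamma$ has reach $L$.

Suppose that $\ell$ has reach $\rho$, and that the primal values of the solution
$\bm\xi$ of \eqref{eq:prec} vanish on the two lines $|t|=\rho+H$. These are at
most $4M_0/H$ linear conditions. Let $\bm\xi^{\rm out}$ equal $\bm\xi$ on the
subdomains in $\{|t|>\rho+H\}$ and zero on the others. Then
$\bm\xi^{\rm out}\in\Lt$, and testing \eqref{eq:prec} with $J\bm\xi^{\rm out}$
gives $\|\bm\xi^{\rm out}\|=0$. So $\ED\bm\xi$ is supported in
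$\{|t|\le\rho+H\}$, and $\cS(\ED\bm\xi,\cdot)$ has reach $\rho+2H$.

The first $m$ Krylov vectors depend linearly on $\psi$. By \eqref{eq:param} there
is $\psi\in\Psi$ with $\|\psi\|_{(0,1)}=1$ that satisfies the conditions for all
$m$ applications of the preconditioner. For this $\psi$, the iterate $\bl_m$ is
supported in $\{|t|\le2L-H\}$.

Let $\bw$ be the HDG solution and $\Sigma=\{2L<|t|<3L\}$. On the subdomains of
$\Sigma$ we have $g=0$, so there $\bw$ is the optimal control extension of
$\bl_\Gamma-\bl_m$. Hence
\begin{equation}\label{eq:err}
\|\bl_\Gamma-\bl_m\|\ge|\bw|_\Sigma .
\end{equation}

\emph{An upper bound for the solution.} Let $D$ be a vertical strip made of
subdomains. Let $\vartheta(x_1)$ satisfy $\|\vartheta\|_{(0,1)}\lesssim L^{-1/2}$,
and let $w=(y,\lambda)\in X(D)$ have companion $v$. The function $\psi$ has a
primitive of norm at most $1/n_*$, and $v$ vanishes for $x_2=0,1$. Integration by
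parts in $x_2$ and Lemma~\ref{lem:conf}(a) give
\begin{equation}\label{eq:cross}
|(\vartheta\psi,y)_D|\lesssim L^{-1/2}\big(h^{1/2}+\nu^{-1/2}n_*^{-1}\big)|w|_D
\lesssim\kappa^{-1}|w|_D .
\end{equation}
By \eqref{eq:rot},
\begin{equation}\label{eq:energy}
|\bw|_\Omega^2=(g,y_1+y_2),
\end{equation}
so $|\bw|_\Omega\lesssim\kappa^{-1}$. The same argument applies to the solution of
the subdomain problems with data $g$ and zero trace on $\Gamma$. The extension of
$\bl_\Gamma$ is the difference of these two solutions. Thus
$\|\bl_\Gamma\|\lesssim\kappa^{-1}$.

\emph{A lower bound on $\Sigma$.} Let $\phi=\chi(x_1)\psi(x_2)$, where $\chi$ is
Lipschitz and supported in $\{|t|\le3L\}$, with $|\chi|\le1$ and
$|\chi'|\le1/L$. Then $\phi\in H^1_0(\Omega)$, and $\|\phi\|_e\lesssim\kappa$ by
\eqref{eq:param}. Test the two HDG equations with the function $w'$ of
Lemma~\ref{lem:conf}(b), for $D=\Omega$ and $\mu=0$. That lemma and
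\eqref{eq:split} give
\begin{equation}\label{eq:transport}
|(y_1,\chi'\psi)|+|(y_2,\chi'\psi)-(g,\phi)|\lesssim\kappa(1+|\bw|_\Omega).
\end{equation}
By \eqref{eq:cross}, the part of $(y_l,\chi'\psi)$ that comes from $\Sigma$ is
$O(\kappa^{-1}|\bw|_\Sigma)$.

Suppose that $|\bw|_\Sigma\le\kappa^2$. First take $\chi$ odd in $t$, with
$\chi'\psi=g$ for $|t|<2L$. Then \eqref{eq:energy} and \eqref{eq:transport} give
$|\bw|_\Omega^2\lesssim1+|\bw|_\Omega$, so $|\bw|_\Omega\lesssim1$. Next take
$\chi=1$ for $|t|\le2L$. Then $(g,\phi)=2$, and \eqref{eq:transport} gives
$2\lesssim\kappa$. We fix $\kappa$ so small that this is impossible. Therefore
$|\bw|_\Sigma>\kappa^2$. In particular $\bl_\Gamma\ne0$, and \eqref{eq:err} yields
$\|\bl_\Gamma-\bl_m\|\gtrsim\kappa^3\|\bl_\Gamma\|$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For lowest-order HDG discretizations, and for higher-order ones with bounded mesh
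P\'eclet number, $\Pe^{1/2}$ is the order of the number of constraints per edge
that makes the two-dimensional algorithm of \cite{LZ1,LZ2} scalable uniformly in
the viscosity and the regularization parameter, up to the logarithm in
Theorem~\ref{thm:main}. The constraints are explicit and require no eigenvalue
computations. Since $\Pe\le H/h$, their number is at most of the order of the
square root of the number of unknowns on an edge.

Our constants, and the exponent $\gamma$ in particular, have not been optimized
and are not meant to predict actual iteration counts. We have no numerical
experiments to report. For $k\ge1$ and $\eps\ll h$ we have proved only
Theorem~\ref{thm:trans}, which needs a transversal interface and
$\beta^{1/2}\lesssim H$. The size of the smallest robust coarse space in the rest
of that regime is open. In three dimensions the same scaling suggests $O(\Pe)$
constraints per face, but we have not proved this.

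\end{document}
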